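\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
Identifying a Sparse, Possibly Destabilizing Fault from Few Samples \\ by Leveraging a Model of a Similar System
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the identification of a linear system whose matrices differ in at most $s$ entries from those of a known, possibly dense, auxiliary system, as happens after a fault. The true system may be explosive, and the data may be a single trajectory. We assume full state measurements, Gaussian inputs and noise with known isotropic covariances, and known lower and upper bounds on the size of the changes. We use the auxiliary model to reconstruct the process noise, which then serves as an instrument. The resulting polynomial-time algorithm locates the changed entries exactly and estimates them at a dimension-free parametric rate. With $d$ states and inputs, and the other parameters fixed, it needs $\mathcal{O}(\log d)$ true samples if the auxiliary system is strictly stable, which is optimal. It needs $\mathcal{O}(\log^2 d)$ samples if that system is only Lyapunov stable, a case in which the Lasso can fail with nearly $\sqrt d$ samples, however they are weighted. For a single trajectory, our constants can be exponential in the size of the fault. This cost is not statistical: an exhaustive search succeeds with $\mathcal{O}(s\log d)$ samples for every pair of systems of bounded norm. We also give an accuracy to which it suffices to learn the auxiliary model.
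\end{abstract}

\section{Introduction}
When a fault changes the dynamics of a large plant, a new model is needed quickly. The plant may have been observed for a long time before the fault, and only a few of its parameters may have changed. On the other hand, there is little new data, and the faults that matter most are those that make the plant unstable.

Xin, Ye, Chiu and Sundaram \cite{xin22} asked how data from a similar system, such as the plant before the fault, should be used in identification. They analyzed weighted least squares, which reduces the error due to noise and adds a bias proportional to the difference between the systems. With $d$ states and inputs, their guarantee requires more than $8d$ rollouts of the true system, and they listed long rollouts and sparsity as open directions. Their later paper \cite{xin23} treats long rollouts, but still needs at least of order $d$ true samples.

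The relevant finite sample literature falls into two groups. The first treats unstructured systems, from many trajectories \cite{dean,tu} or from one \cite{simchowitz,faradonbeh,sarkar}, and needs at least $d$ samples. Its least squares guarantees for one explosive trajectory require a regularity condition \cite{faradonbeh,sarkar}, without which the estimate can be inconsistent \cite{phillips,sarkar}. The second group uses sparsity to obtain sample sizes logarithmic in $d$. Its efficient estimators are based on $\ell_1$ penalties, and are analyzed for strictly stable systems \cite{basu,fattahi19}, for unit root regressors \cite{mei}, or for many independent trajectories \cite{fattahi18}. Exhaustive search has been analyzed without mixing, for systems that are not explosive \cite{ziemann}. Transfer learning with a sparse difference has been studied for static regression \cite{bastani} and for structured autoregressions \cite{ma}. The Lasso-based fault detector of \cite{anguluri} concerns additive input faults, which leave the dynamics unchanged.

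To our knowledge, none of this work identifies a dense, explosive system from one trajectory of fewer than $d$ samples, even when all but a few of its entries are known. There are two obstacles. The regressors can be so badly conditioned that $\ell_1$ penalties select the wrong variables. Moreover, least squares can fail even after the affected states have been found.

In this paper, we overcome both obstacles, assuming Gaussian noise with known isotropic covariance and changes that are bounded away from zero. Our starting point is that the auxiliary model reveals the process noise in every row that has not changed. With this noise as an instrument, a crude online predictor is enough to locate the fault, even if its average error never tends to zero. Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm whose sample size scales as $\sqrt{\kappa}\log d$. Here $\kappa$ bounds the state covariance of the \emph{auxiliary} system, or of a stabilized version of it. The covariance of the true system, which may grow exponentially, does not appear. Instability enters through a one-step volume expansion factor, whose effect decreases with the number of rollouts. We also show that neither quantity is needed if exhaustive search is allowed (Theorem~\ref{thm:search}), and that the Lasso can require exponentially more samples than our algorithm (Proposition~\ref{prop:lasso}).

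Several ingredients are classical. Testing innovations for faults goes back to \cite{mehra}. Our predictor is the Prod algorithm of \cite{cesa}, applied after the whitening filter of recursive least squares. The instrumental step uses Stein's identity \cite{stein}, and is related to debiasing \cite{zhang,deshpande} and to tests that exploit a known covariate distribution \cite{candes}. The final regression is a form of Besag's coding method \cite{besag}, and the search rule in Theorem~\ref{thm:search} follows \cite{misra}.

\section{Mathematical notation and terminology}
We write $[n]=\{1,\dots,n\}$. The $j$th entry of a vector $v$ is $v(j)$, and $\mathbf{e}_j$ is the $j$th unit vector. The $j$th row of a matrix $M$ is $M_j$, with $M_j=0$ if $j$ exceeds the number of rows, and its singular values are $\sigma_i(M)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $\Pi_J$ projects onto the coordinates in $J$. Clipping to $[-c,c]$ is written $[x]_c$ and acts entrywise. The symbol $C$ stands for absolute constants that may change between lines. A ratio with zero denominator is set to zero.

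\section{Problem formulation and algorithm}\label{sec:problem}
The true system is
\begin{equation}\label{eq:true}
x_{k+1}=\bar A x_k+\bar B u_k+w_k=\bar\Theta z_k+w_k,
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^p$, $\bar\Theta=[\bar A\ \ \bar B]$, and $z_k\in\R^d$ stacks $x_k$ and $u_k$. Here $p\ge0$ and $d=n+p\ge2$. The vectors $x_0\sim\mathcal N(0,\sigma_x^2I_n)$, $u_k\sim\mathcal N(0,I_p)$ and $w_k\sim\mathcal N(0,I_n)$ are independent, with $\sigma_x\ge0$. Other known input and noise levels reduce to these by scaling.

We observe $N_r\ge1$ independent rollouts $(x_0,u_0,\dots,x_T)$ with $T\ge2$, and suppress the rollout index. A \emph{sample} is a time $k\in\{1,\dots,T-1\}$ in one of the rollouts. There are
\[
m=N_r(T-1)
\]
samples, which we number $t=1,\dots,m$, one rollout after another. A subscript $t$ refers to the rollout and time of sample $t$.

The auxiliary system has matrices $\hat\Theta=[\hat A\ \ \hat B]$. We treat them as known until Section~\ref{sec:finite}, and write $\Delta=\bar\Theta-\hat\Theta$.

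\begin{assumption}\label{as:fault}
The matrix $\Delta$ has at most $s$ nonzero entries, each of magnitude at least $\beta$, and $\sum_{i,j}|\Delta_{ij}|\le b$. The numbers $1\le s\le d$ and $0<\beta\le1\le b$ are known.
\end{assumption}

Let $J_0\subseteq[n]$ index the nonzero rows of $\Delta$. Let $V_0\subseteq[d]$ be the union of $J_0$ and the indices of the nonzero columns, so that $|V_0|\le2s$.

The algorithm also takes a \emph{reference matrix} $A_\circ$ and a number $K\ge1$ such that, for some matrix $P$,
\begin{equation}\label{eq:lyap}
I_n\preceq P\preceq K^2I_n,\qquad A_\circ^\top PA_\circ\preceq P.
\end{equation}
If the auxiliary system is Lyapunov stable, one can take $A_\circ=\hat A$. If it is stabilizable, one can take $A_\circ=\hat A+\hat BF$ for a stabilizing gain $F$, which is never applied to the plant. Put $\Theta_\circ=[A_\circ\ \ \hat B]$ and
\begin{equation}\label{eq:params}
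\begin{aligned}
\gamma&=\|\hat A-A_\circ\|_*+b,\\
\mu&=\prod_{i=1}^n\max\{1,\sigma_i(P^{1/2}\bar AP^{-1/2})\}.
\end{aligned}
\end{equation}
Then $\|\bar\Theta-\Theta_\circ\|_*\le\gamma$. The number $\mu$ is the largest factor by which the true system expands volumes in one step, measured in the metric $P$. By Weyl's inequality,
\begin{equation}\label{eq:mu}
\mu\le\prod_{i=1}^n\big(1+K\sigma_i(\bar A-A_\circ)\big)\le e^{K\gamma}.
\end{equation}

Finally, let $\kappa\ge1$ be a known bound on the norm of the state covariance at times $0,\dots,T-1$ when $\bar\Theta$ is replaced by $\Theta_\circ$ in \eqref{eq:true}. Since $\|A_\circ^k\|\le K$, one can always take
\begin{equation}\label{eq:kappa1}
\kappa=K^2\big(\sigma_x^2+T(1+\|\hat B\|^2)\big).
\end{equation}
If $A_\circ^\top PA_\circ\preceq\alpha^2P$ for a known $\alpha\in[0,1)$, one can take
\begin{equation}\label{eq:kappa2}
\kappa=K^2\Big(\sigma_x^2+\frac{1+\|\hat B\|^2}{1-\alpha^2}\Big).
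\end{equation}
For a failure probability $\delta\in(0,1)$, define
\begin{gather*}
\ell=\log\frac{20d^2}{\delta},\qquad \ell_0=\log\frac{20s^2}{\delta},\\
\rho=2K(\gamma+s)\sqrt{m\kappa\ell_0},\\
\eta=\frac{\sqrt\ell}{2\rho},\qquad
\Lambda=2b\Big(3+\frac{5\rho\sqrt\ell}{m}\Big).
\end{gather*}
The algorithm has four steps. It uses neither $P$ nor $\mu$.

\emph{Step 1: find the changed rows.} Form the residuals
\[
r_k=x_{k+1}-\hat\Theta z_k=\Delta z_k+w_k.
\]
Let $J$ be the set of $i\in[n]$ for which the average of $r_k(i)^2$ over the samples with odd $k$ exceeds $1+\beta^2/2$.

\emph{Step 2: reconstruct the noise and filter out the growth.} For $k\ge1$, put
\[
\zeta_k=\begin{bmatrix}(I_n-\Pi_J)r_{k-1}\\ u_k\end{bmatrix},\qquad
\tilde x_k=x_k-(I_n-\Pi_J)r_{k-1}.
\]
In each rollout, simulate the reference system from $x^\circ_0=x_0$, and record how far the true state departs from it:
\begin{equation}\label{eq:ref}
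\begin{aligned}
x^\circ_{k+1}&=A_\circ x^\circ_k+\hat Bu_k+(I_n-\Pi_J)r_k,\\
h_k&=x_k-x^\circ_k.
\end{aligned}
\end{equation}
Let $H\in\R^{m\times n}$ have rows $h_t^\top$. Let $L$ be the lower triangular matrix with positive diagonal that satisfies
\begin{equation}\label{eq:L}
L\big(I_m+\rho^{-2}HH^\top\big)L^\top=I_m,
\end{equation}
that is, the inverse of a Cholesky factor. Define
\[
q_t=L_{tt},\qquad f_t=\sum_{t'\le t}L_{tt'}\tilde x_{t'},\qquad \bar f_t=[f_t]_{1/(2\eta)}.
\]

\emph{Step 3: find the changed columns.} Do the following for each $i\in J$. Start with weights $W_1^{\pm}(j)=1$ for $j\in[n]$, and for $t=1,\dots,m$ compute
\begin{equation}\label{eq:prod}
\begin{aligned}
\Phi_t&=1+\textstyle\sum_{j}\big(W_t^+(j)+W_t^-(j)\big),\\
\theta_t&=(W_t^+-W_t^-)/\Phi_t,\\
\varepsilon_t&=\textstyle\sum_{t'\le t}L_{tt'}r_{t'}(i)-b\,\theta_t^\top\bar f_t,\\
W^{\pm}_{t+1}(j)&=W^\pm_t(j)\big(1\pm\eta\sgn(\varepsilon_t)\bar f_t(j)\big).
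\end{aligned}
\end{equation}
For $j\in[d]\setminus J$, form the instrumental variable estimate
\begin{equation}\label{eq:iv}
\check\Delta_{ij}=\frac{\sum_{t=1}^m\zeta_t(j)\,[\varepsilon_t]_\Lambda}{\sum_{t=1}^m q_t\mathbf 1\{|\varepsilon_t|\le\Lambda\}}.
\end{equation}
Let $V$ consist of $J$ and all $j$ such that $|\check\Delta_{ij}|>\beta/2$ for some $i\in J$.

\emph{Step 4: regress on the past and the future.} For $j\in V$, let $z_k^{-j}$ be $z_k$ with its $j$th entry set to zero, and put
\[
r_k^{-j}=x_{k+1}-\hat\Theta z_k^{-j},\quad
c_k=\hat\Theta_jz_{k-1}+\!\!\sum_{i\in[n]\setminus V}\!\!\hat\Theta_{ij}r_k^{-j}(i).
\]
Using the samples with $k\equiv1\pmod 3$, regress $z_k(j)$ by minimum-norm least squares on
\begin{equation}\label{eq:regressors}
\begin{gathered}
r_k^{-j}(i)\ \ (i\in V\cap[n]),\qquad c_k,\\
z_{k-1}(l)\ \ (l\in V),\qquad z_k(l)\ \ (l\in V\setminus\{j\}).
\end{gathered}
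\end{equation}
Let $\hat\phi_i$ be the coefficient of $r_k^{-j}(i)$. Let $\hat\sigma^2$ be the residual sum of squares divided by the residual degrees of freedom. Set
\begin{equation}\label{eq:twosided}
\Theta^V_{ij}=\hat\phi_i/\hat\sigma^2,\qquad i\in V\cap[n].
\end{equation}

Algorithm~\ref{alg} collects these steps. It uses $\mathcal O(mnd+m^2n+m^3+ms^3)$ arithmetic operations.

\begin{algorithm}[H]
\caption{Fault Identification Using an Auxiliary Model}\label{alg}
\begin{algorithmic}[1]
\State Compute $J$ from the residuals of the auxiliary model.
\State Simulate \eqref{eq:ref} and compute $L$ from \eqref{eq:L}.
\State For each $i\in J$, compute \eqref{eq:prod}--\eqref{eq:iv}. Form $V$, and stop with failure if $|V|>2s$.
\State Compute \eqref{eq:twosided}. Return the matrix $\tilde\Theta$ obtained from $\hat\Theta$ by substituting $\Theta^V_{ij}$ wherever $|\Theta^V_{ij}-\hat\Theta_{ij}|>\beta/2$.
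\end{algorithmic}
\end{algorithm}

\section{Analysis of the Fault Identification Error}
We analyze the four steps separately. Steps 2 and 3 are analyzed with the deterministic set $J_0$ in place of $J$, and Step 4 with a deterministic set $V$. A union bound then combines the results, so no sample splitting is needed.

\subsection{Intermediate Results}
We will use two standard facts about Gaussian variables.

\begin{lemma}\label{lem:gauss}
(a) If $\varphi$ is $\lambda$-Lipschitz and $g$ is a standard Gaussian vector, then $\varphi(g)\le\E\varphi(g)+\lambda\sqrt{2x}$ with probability at least $1-e^{-x}$.

(b) Let $g_1,\dots,g_\nu$ be adapted to a filtration, each conditionally Gaussian given the past, with any mean and with variance at least $\sigma^2$. For $x\in(0,1)$,
\[
\mathbb P\Big(\sum_l g_l^2\le(1-x)\nu\sigma^2\Big)\le e^{-\nu x^2/4}.
\]
If the $g_l$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, then also $\mathbb P(\sum_l g_l^2\ge(1+x)\nu\sigma^2)\le e^{-\nu x^2/8}$.
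\end{lemma}

Part (a) is \cite[Theorem~5.6]{blm}. Part (b) is the Chernoff bound for a chi-square variable. Its lower tail applies here because the conditional expectation of $e^{-\lambda g_l^2}$ is at most $(1+2\lambda\sigma^2)^{-1/2}$ for $\lambda>0$.

\begin{proposition}\label{prop:rows}
If $m\ge128\ell/\beta^4$, then $J=J_0$ with probability at least $1-\delta/20$.
\end{proposition}
\begin{proof}
There are $\nu\ge m/2$ samples with odd $k$. If $i\notin J_0$, their residuals $r_k(i)$ are i.i.d.\ standard Gaussian, so $i\in J$ with probability at most $e^{-\nu\beta^4/32}$.

Now let $i\in J_0$. Condition on the earlier rollouts and on $z_0,\dots,z_{k-1}$, which determine the earlier residuals with odd index. Then $r_k(i)=\Delta_iz_k+w_k(i)$ is Gaussian with variance $1+\|\Delta_i\|^2\ge1+\beta^2$. Since $1+\beta^2/2\le(1-\beta^2/4)(1+\beta^2)$, Lemma~\ref{lem:gauss}(b) shows that $i\notin J$ with probability at most $e^{-\nu\beta^4/64}$. Both probabilities are at most $e^{-\ell}$, and we sum over $i$.
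\end{proof}

The next result controls the explosive part of the data. It says that $L$ removes the growth of the regressors, while its diagonal entries stay bounded below in geometric mean.

\begin{proposition}\label{prop:filter}
Run Step 2 with $J=J_0$. Then $\|L\|\le1$. With probability at least $1-\delta/10$, we have
\begin{equation}\label{eq:colnorm}
\sum_{t=1}^m f_t(j)^2\le4\rho^2
\end{equation}
for every $j\in[n]$ that indexes a nonzero column of $\Delta$, and
\begin{equation}\label{eq:logdet}
\sum_{t=1}^m\log\frac1{q_t}\le\frac{m}{N_r}\Big(\log\mu+\frac12\Big).
\end{equation}
\end{proposition}
\begin{proof}
Equation \eqref{eq:L} gives $\|L\|\le1$ and $\|LH\|\le\rho$. Since $J=J_0$, we have $(I_n-\Pi_J)r_k=(I_n-\Pi_J)w_k$. Let $z_k^\circ$ stack $x_k^\circ$ and $u_k$. Both $z_k^\circ$ and $\Theta_\circ z^\circ_{k-1}$ are centered Gaussian with covariance at most $\kappa I$, for $k\le T-1$. From \eqref{eq:true} and \eqref{eq:ref},
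\begin{equation}\label{eq:h}
\begin{gathered}
\tilde x_k=h_k+\Theta_\circ z^\circ_{k-1},\qquad h_{k+1}=\bar Ah_k+e_k,\\
h_0=0,\qquad e_k=(\bar\Theta-\Theta_\circ)z_k^\circ+\Pi_Jw_k.
\end{gathered}
\end{equation}

Consider a centered Gaussian vector in $\R^m$ whose entries have variance at most $\kappa$. As a function of the underlying standard Gaussian variables, its norm has mean and Lipschitz constant at most $\sqrt{m\kappa}$. Also, $1+\sqrt{2\ell_0}\le2\sqrt{\ell_0}$. By Lemma~\ref{lem:gauss}(a), the $j$th entries of the vectors $\Theta_\circ z^\circ_{k-1}$ therefore have norm at most $2\sqrt{m\kappa\ell_0}\le\rho$, except with probability $e^{-\ell_0}$. Together with \eqref{eq:h}, $\|L\|\le1$ and $\|LH\|\le\rho$, this gives \eqref{eq:colnorm}.

Let $E$, $Z^\circ$ and $\Omega$ have as columns the $m$ vectors $e_k$, $z_k^\circ$ and $w_k$, respectively, for $0\le k\le T-2$ in all rollouts. Take a singular value decomposition $\bar\Theta-\Theta_\circ=\sum_l\sigma_la_lv_l^\top$, where $\sum_l\sigma_l\le\gamma$. Then
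\[
\|E\|_*\le\sum_l\sigma_l\|v_l^\top Z^\circ\|+\sum_{i\in J}\|\Omega_i\|.
\]
The right side has mean and Lipschitz constant at most $(\gamma+s)\sqrt{m\kappa}$. Hence $\|E\|_*\le\rho/K$, except with probability $e^{-\ell_0}$. The total failure probability so far is at most $(s+1)e^{-\ell_0}\le\delta/10$.

It remains to derive \eqref{eq:logdet} from $\|E\|_*\le\rho/K$. For a matrix $Y$ with $n$ rows, define $\Psi(Y)=\frac12\log\det(I+Y^\top Y)$. Its gradient $Y(I+Y^\top Y)^{-1}$ has spectral norm at most $1/2$, so
\begin{equation}\label{eq:psi1}
\Psi(Y+Y')\le\Psi(Y)+\tfrac12\|Y'\|_*.
\end{equation}
Put $G=P^{1/2}\bar AP^{-1/2}$. Let $Q$ be obtained from $G^\top G$ by raising all eigenvalues below one to one. Then $Q\succeq G^\top G$, $Q\succeq I_n$ and $\det Q=\mu^2$. Since $\det(I+Y^\top QY)=\det Q\,\det(Q^{-1}+YY^\top)$, we obtain
\begin{equation}\label{eq:psi2}
\Psi(GY)\le\Psi(Y)+\log\mu.
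\end{equation}

Let $Y_k$ have as columns the vectors $\rho^{-1}P^{1/2}h_l$ for $0\le l\le k$, from all rollouts, and define $E_k$ in the same way from the $e_l$. Then $Y_0=0$ and $\|E_k\|_*\le1$. By \eqref{eq:h}, $Y_{k+1}$ consists of the columns of $GY_k+E_k$ and some zero columns. Applying \eqref{eq:psi1} and \eqref{eq:psi2} a total of $T-1$ times gives $\Psi(Y_{T-1})\le(T-1)(\log\mu+\frac12)$. Finally, \eqref{eq:L} and $P\succeq I_n$ imply
\[
\sum_t\log\frac1{q_t}=\frac12\log\det(I_m+\rho^{-2}HH^\top)\le\Psi(Y_{T-1}),
\]
and $T-1=m/N_r$.
\end{proof}

We can now bound the error of the instrumental variable estimate.

\begin{proposition}\label{prop:iv}
Run Steps 2 and 3 with $J=J_0$, and let $m\ge2\ell$. With probability at least $1-\delta/4$, for all $i\in J_0$ and $j\in[d]\setminus J_0$,
\[
|\check\Delta_{ij}-\Delta_{ij}|\le Cb\,\mu^{2/N_r}\bigg(\sqrt{\frac\ell m}+\frac{K(\gamma+s)\sqrt{\kappa\ell_0}\,\ell}{m}\bigg).
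\]
\end{proposition}
\begin{proof}
Fix $i\in J_0$, and let $v\in\R^n$ consist of the first $n$ entries of $\Delta_i$. Then
\begin{equation}\label{eq:xi}
r_t(i)=v^\top\tilde x_t+\xi_t,\qquad \xi_t=\Delta_i\zeta_t+w_t(i).
\end{equation}

\emph{Measurability.} Suppose that sample $t$ occurs at time $k$. Let $\mathcal G_t$ be generated by the earlier rollouts and by
\[
x_0,\quad u_0,\dots,u_{k-1},\quad w_0,\dots,w_{k-2},\quad \Pi_{J}w_{k-1}.
\]
Let $\mathcal G_{m+1}$ be generated by all the data. The variables $\zeta_t(j)$ for $j\notin J$, together with $w_t(i)$, are independent standard Gaussians. They are independent of $\mathcal G_t$ and measurable with respect to $\mathcal G_{t+1}$.

By \eqref{eq:h}, $h_t$ and $\tilde x_t$ are $\mathcal G_t$-measurable. Row $t$ of $L$ depends only on $h_1,\dots,h_t$. Hence this row, $f_t$ and, by induction, $\theta_t$ are $\mathcal G_t$-measurable. From \eqref{eq:prod} and \eqref{eq:xi},
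\begin{equation}\label{eq:eps}
\varepsilon_t=v^\top f_t-b\,\theta_t^\top\bar f_t+(L\xi)(t),
\end{equation}
so $\varepsilon_t-q_t\xi_t$ is $\mathcal G_t$-measurable. The $\xi_t$ are i.i.d.\ centered Gaussian with variance at most $2b^2$. By Lemma~\ref{lem:gauss}(a), $\|\xi\|\le3b\sqrt m$ except with probability $e^{-\ell}$.

\emph{Prediction error.} Assume this bound and the conclusions of Proposition~\ref{prop:filter}. Put $\omega_t=\sgn(\varepsilon_t)$ and $S=\sum_t\omega_t\theta_t^\top\bar f_t$. The weights are positive, and $\Phi_{t+1}=\Phi_t(1+\eta\omega_t\theta_t^\top\bar f_t)$. Therefore
\[
0\le\log\Phi_{m+1}\le\log(2n+1)+\eta S\le\ell+\eta S.
\]
Let $v(j)\ne0$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, \eqref{eq:colnorm} gives
\[
\log\Phi_{m+1}\ge\log W^\pm_{m+1}(j)\ge\pm\eta\sum_t\omega_t\bar f_t(j)-4\eta^2\rho^2.
\]
The clipping error satisfies $|f_t(j)-\bar f_t(j)|\le\eta f_t(j)^2/2$. Combining these three bounds,
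\[
\Big|\sum_t\omega_tf_t(j)\Big|\le S+\frac\ell\eta+6\eta\rho^2=S+5\rho\sqrt\ell.
\]
The right side is nonnegative even if $v=0$, because $\ell+\eta S\ge0$. Also $\sum_j|v(j)|\le b$. We multiply \eqref{eq:eps} by $\omega_t$, sum over $t$, and use $\|L\|\le1$ to get
\[
\sum_t|\varepsilon_t|\le5b\rho\sqrt\ell+\sqrt m\,\|\xi\|\le\frac{m\Lambda}2.
\]

\emph{Denominator.} It follows that $|\varepsilon_t|\le\Lambda$ for at least $m/2$ samples. Apply the arithmetic-geometric mean inequality to these samples. Since every $q_t\le1$, \eqref{eq:logdet} gives
\begin{equation}\label{eq:denominator}
\begin{aligned}
\sum_tq_t\mathbf 1\{|\varepsilon_t|\le\Lambda\}
&\ge\frac m2\exp\Big(-\frac2m\sum_{t=1}^m\log\frac1{q_t}\Big)\\
&\ge\frac{m}{2e}\,\mu^{-2/N_r}.
\end{aligned}
\end{equation}

\emph{Numerator.} This part does not condition on the preceding events. For $j\notin J$, define
\[
D_t=\zeta_t(j)[\varepsilon_t]_\Lambda-\Delta_{ij}q_t\mathbf 1\{|\varepsilon_t|\le\Lambda\}.
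\]
Given $\mathcal G_t$, $w_t(i)$ and the other entries of $\zeta_t$, the variable $\varepsilon_t$ is an affine function of $\zeta_t(j)$ with slope $q_t\Delta_{ij}$. Stein's identity states that $\E[g\varphi(g)]=\E[\varphi'(g)]$ for standard Gaussian $g$ and Lipschitz $\varphi$. It gives $\E[D_t\mid\mathcal G_t]=0$.

Since $|D_t|\le\Lambda(|\zeta_t(j)|+1)$, we have $\E[e^{\lambda D_t}\mid\mathcal G_t]\le e^{C\lambda^2\Lambda^2}$ for all real $\lambda$. Thus $|\sum_tD_t|\le C\Lambda\sqrt{m\ell}$, except with probability $2e^{-\ell}$.

The error $\check\Delta_{ij}-\Delta_{ij}$ equals $\sum_tD_t$ divided by the left side of \eqref{eq:denominator}. It is therefore at most $C\Lambda\mu^{2/N_r}\sqrt{\ell/m}$ in magnitude, which is the stated bound. Over all $i$ and $j$, the failure probability is at most $\delta/10+(n+2d^2)e^{-\ell}\le\delta/4$.
\end{proof}

No instrument is available for the columns in $J_0$, because the noise in those rows cannot be reconstructed. Step 4 handles these columns, and also sharpens the estimates of the others. Its analysis does not depend on the size of the state.

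\begin{proposition}\label{prop:twosided}
Fix $V\supseteq V_0$, $i\in V\cap[n]$, $j\in V$ and $x\ge1$. If $m\ge C(|V|+x)$, then with probability at least $1-5e^{-x}$,
\[
|\Theta^V_{ij}-\bar\Theta_{ij}|\le C(1+\|\bar\Theta\|^2)\sqrt{x/m}.
\]
\end{proposition}
\begin{proof}
Let $\mathcal T$ be the set of samples used in Step 4, and put $M=|\mathcal T|\ge m/3$. Write $a=\bar\Theta\mathbf e_j$, $\tau=1+\|a\|^2$ and $\bar\tau=1+\|\bar\Theta\|^2$. Given the initial states, the density of the data is proportional to the product, over all rollouts and times, of
\begin{equation}\label{eq:density}
\exp\big(-\tfrac12\|u_k\|^2-\tfrac12\|x_{k+1}-\bar\Theta z_k\|^2\big).
\end{equation}

Condition on all the data except the entries $z_k(j)$, $k\in\mathcal T$. This fixes the regressors \eqref{eq:regressors}. No factor \eqref{eq:density} contains two of the remaining entries. Completing the square shows that they are independent Gaussians with variance $1/\tau$ and mean
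\begin{align*}
&\frac1\tau\Big(\bar\Theta_jz_{k-1}+a^\top(x_{k+1}-\bar\Theta z_k^{-j})\Big)\\
&=\frac1\tau\Big(c_k+\!\!\sum_{l\in V\cap[n]}\!\!\bar\Theta_{lj}r_k^{-j}(l)+\Delta_jz_{k-1}-a^\top\Delta z_k^{-j}\Big).
\end{align*}
Because $\Delta$ is supported on $V\times V$, the mean is a linear combination of the regressors \eqref{eq:regressors}, with coefficients that do not depend on the sample. The coefficient of $r_k^{-j}(i)$ is $\bar\Theta_{ij}/\tau$.

Conditionally, Step 4 is thus a correctly specified Gaussian regression with fixed design and at most $3|V|\le M/2$ regressors. Hence $\tau\hat\sigma^2$ is distributed as $\chi^2_\nu/\nu$ with $\nu\ge M/2$, and
\begin{equation}\label{eq:var}
|\tau\hat\sigma^2-1|\le C\sqrt{x/m}\le\tfrac12
\end{equation}
except with probability $2e^{-x}$. Let $R$ be the distance in $\R^M$ from the regressor $(r_k^{-j}(i))_{k\in\mathcal T}$ to the span of the other regressors. If $R>0$, then $\hat\phi_i$ is Gaussian with mean $\bar\Theta_{ij}/\tau$ and variance $1/(\tau R^2)$. So
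\begin{equation}\label{eq:coef}
|\tau\hat\phi_i-\bar\Theta_{ij}|\le\sqrt{2\tau x}/R
\end{equation}
except with probability $2e^{-x}$.

To bound $R$, condition instead on all the data except the entries $x_{k+1}(i)$, $k\in\mathcal T$. The triples of times $\{k-1,k,k+1\}$ are disjoint and $i\in V$, so this fixes all the other regressors. By \eqref{eq:density}, the free entries are independent Gaussians with variance at least $1/\bar\tau$. Thus $R$ is the norm of a Gaussian vector of dimension at least $M/2$, with some mean and with covariance at least $I/\bar\tau$. Applying Lemma~\ref{lem:gauss}(b) to its successive coordinates gives $R^2\ge M/(4\bar\tau)$, except with probability $e^{-M/32}\le e^{-x}$.

On the intersection of the three events, \eqref{eq:var} and \eqref{eq:coef} yield
\begin{align*}
|\Theta^V_{ij}-\bar\Theta_{ij}|&\le2|\tau\hat\phi_i-\bar\Theta_{ij}|+2|\bar\Theta_{ij}|\,|\tau\hat\sigma^2-1|\\
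&\le C\bar\tau\sqrt{x/m}.
\end{align*}
\end{proof}

\subsection{Main Results and Insights}
Combining the four propositions gives our main result.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:true} under Assumption~\ref{as:fault}, with $\hat\Theta$ known, and with $K,\gamma,\mu,\kappa$ as in Section~\ref{sec:problem}. There is an absolute constant $C$ such that the following holds. Suppose that $m=N_r(T-1)$ satisfies
\begin{equation}\label{eq:samples}
\begin{aligned}
m\ge C\bigg(&\frac{\ell}{\beta^4}+\frac{\mu^{4/N_r}b^2\ell+(1+\|\bar\Theta\|^2)^2\ell_0}{\beta^2}\\
&+\frac{\mu^{2/N_r}\,bK(\gamma+s)\sqrt{\kappa\ell_0}\;\ell}{\beta}\bigg).
\end{aligned}
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a matrix $\tilde\Theta$ such that $\tilde\Theta-\hat\Theta$ has the same support as $\Delta$, and
\begin{equation}\label{eq:error}
\|\tilde\Theta-\bar\Theta\|_F\le C(1+\|\bar\Theta\|^2)\sqrt{\frac{s\log(20s^2/\delta)}{N_r(T-1)}}.
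\end{equation}
\end{theorem}
\begin{proof}
Consider the events of Propositions~\ref{prop:rows} and~\ref{prop:iv}. Add the events of Proposition~\ref{prop:twosided} with $V=V_0$ and $x=2\ell_0$, for the at most $4s^2$ pairs $(i,j)$. Condition \eqref{eq:samples} implies the sample size requirements of all three propositions, and makes the error bounds of the last two smaller than $\beta/2$. The probability that any event fails is at most $\delta/20+\delta/4+20s^2e^{-2\ell_0}<\delta$.

Suppose that none fails. Step 1 returns $J_0$, so Steps 2 and 3 coincide with the versions analyzed above. Each nonzero entry of $\Delta$ has magnitude at least $\beta$, so Step 3 returns $V_0$. For the same reason, the final threshold keeps exactly the nonzero entries of $\Delta$. There are at most $s$ of them, and Proposition~\ref{prop:twosided} bounds the error in each, which gives \eqref{eq:error}.
\end{proof}

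The following corollary isolates the dependence on the dimension.

\begin{coro}\label{cor:dim}
In the setting of Theorem~\ref{thm:main}, there is a number $C_1$, depending only on $\beta$, $\delta$ and upper bounds for $s,\gamma,K,\|\hat B\|$, such that its conclusion holds in each of the following cases.

(a) $A_\circ^\top PA_\circ\preceq\alpha^2P$ with $\alpha<1$, $\kappa$ is given by \eqref{eq:kappa2}, and
\[
m\ge C_1\sqrt{\sigma_x^2+(1-\alpha)^{-1}}\,\log d.
\]

(b) $\sigma_x^2\le T$, $\kappa$ is given by \eqref{eq:kappa1}, and
\[
m\ge C_1\big(\log d+N_r^{-1}\log^2d\big).
\]
\end{coro}
\begin{proof}
We have $b\le\gamma$, $\mu\le e^{K\gamma}$ and $\|\bar\Theta\|\le K+\|\hat B\|+\gamma$. So \eqref{eq:samples} follows from $m\ge C_2\sqrt\kappa\log d$, where $C_2$ depends only on the listed quantities. This gives (a). In case (b), $T\le2m/N_r$, so $\kappa\le2K^2(2+\|\hat B\|^2)m/N_r$. Solving for $m$ gives the claim.
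\end{proof}

\begin{remark}\textbf{Interpretation of Theorem~\ref{thm:main}.}
\begin{itemize}
\item The error \eqref{eq:error} has no bias due to the difference between the systems, and no explicit dependence on $d$. It decreases with $N_r$ and with $T$ at the same rate. The weighted least squares bound of \cite{xin22} has none of these properties, although it does not assume sparsity.
\item Slow mixing enters only through $\sqrt\kappa$, in the second-order term of Proposition~\ref{prop:iv}. The square root is what makes case (b) possible. For one rollout of a lossless system, $\kappa$ is of order $m$, so a requirement $m\ge C\kappa\log d$ could never be met.
\item Instability enters through $\mu^{1/N_r}$. We have $\mu=1$ if the true system still satisfies $\bar A^\top P\bar A\preceq P$. If $A_\circ=\hat A$, then \eqref{eq:mu} gives $\mu\le(1+K\|\Delta\|)^s$, so the constant for a single rollout may be exponential in $s$. With $N_r\ge\log\mu$ rollouts, the factor is at most $e$, and \eqref{eq:samples} is polynomial in the remaining parameters.
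\end{itemize}
\end{remark}

Next, we show that $\kappa$ and $\mu$ do not reflect a lack of information in the data. The following result uses no reference matrix, and no stability property of either system.

\begin{theorem}\label{thm:search}
Consider system \eqref{eq:true} under Assumption~\ref{as:fault}, with $\hat\Theta$ known. If $m\ge C(1+\|\bar\Theta\|^2)^2s\ell/\beta^2$, then an estimator that uses $d^{\mathcal O(s)}m$ arithmetic operations recovers the support of $\Delta$ and satisfies \eqref{eq:error}, with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Call a set $V$ with $|V|\le2s$ \emph{sufficient} if, for every $U$ with $|U|\le2s$, all estimates $\Theta^{V\cup U}_{ij}$ with $(i,j)\notin V\times V$ lie within $\beta/2$ of $\hat\Theta_{ij}$. The estimator finds a sufficient set $V$ and takes as the support those $(i,j)$ with $|\Theta^V_{ij}-\hat\Theta_{ij}|>\beta/2$. It then runs the last line of Algorithm~\ref{alg} on the set of row and column indices of this support.

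Apply Proposition~\ref{prop:twosided} with $x=4s\log(d+1)+\log(160s^2/\delta)$, which is at most $Cs\ell$. With probability at least $1-\delta/2$, all estimates from all supersets of $V_0$ of size at most $4s$ have error below $\beta/2$. On this event, $V_0$ is sufficient. Moreover, if $V$ is sufficient, the choice $U=V_0$ shows that $\Delta$ vanishes outside $V\times V$. Thus $V\supseteq V_0$, and the support is recovered. The last regression is then run on $V_0$, and \eqref{eq:error} follows as in Theorem~\ref{thm:main}, with additional failure probability at most $\delta/20$.
\end{proof}

\section{Examples to Illustrate Various Scenarios for Fault Identification}
We now examine three scenarios analytically.

\subsection{Scenario 1: The fault makes a stable system explosive}
Let $\hat\Theta=0$ and $\bar A=\diag(2,2,0,\dots,0)$, with $\bar B=0$ and $N_r=1$. The unstable eigenvalue has two independent eigenvectors. Least squares is then inconsistent, even when it is restricted to the two affected states \cite{phillips,sarkar}. Corollary~\ref{cor:dim}(a) applies with $A_\circ=0$, $K=1$ and $\mu=4$. For fixed $\sigma_x$, it shows that $T=\mathcal O(\log d)$ steps suffice. The order in that corollary cannot be improved.

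\begin{proposition}\label{prop:fano}
Let $\hat\Theta=0$, $p=0$, $\sigma_x=1$ and $n\ge3$. Let $\Delta=\beta\mathbf e_1\mathbf e_j^\top$ with $j$ uniform on $\{2,\dots,n\}$. Any estimator finds $j$ with probability at most $(\beta^2N_rT/2+\log2)/\log(n-1)$.
\end{proposition}
\begin{proof}
Under hypothesis $j$, the variables $x_k(j)$ are standard Gaussian. The Kullback--Leibler divergence from the law of the data under $j$ to its law under $\Delta=0$ is therefore $\beta^2N_rT/2$. This bounds the mutual information between $j$ and the data, and Fano's inequality gives the claim.
\end{proof}

{\bf Key Takeaway:} For faults of fixed size in a strictly stable plant, the worst-case number of samples is of order $\log d$, whether or not the fault is allowed to destabilize the plant.

\subsection{Scenario 2: The system has many undamped modes}
A natural way to add sparsity to weighted least squares is to penalize the $\ell_1$ norm of the difference from $\hat\Theta$. Take $N_r=1$ and $p=0$. Let $Z\in\R^{T\times n}$ have rows $x_0^\top,\dots,x_{T-1}^\top$, and denote its columns by $Z^j$. A row of $\Delta$ is then estimated by solving
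\begin{equation}\label{eq:lasso}
\min_{v\in\R^n}\ \mathcal L(Zv)+\sum_{j=1}^n\pi_j|v(j)|.
\end{equation}
We allow the plain penalty $\pi_j=\lambda$ and the standardized penalty $\pi_j=\lambda\|Z^j\|$. The real-valued loss $\mathcal L$ and the number $\lambda>0$ may depend on the data and on $\hat\Theta$ in any way. In particular, every weighting or temporal prefiltering of the samples in the loss is covered.

\begin{proposition}\label{prop:lasso}
There is an absolute constant $C$ such that the following holds for $T\ge C$, $n\ge CT^2\log T$ and $\sigma_x^2=T$. There are matrices with $\|\hat A\|,\|\bar A\|\le1$ that differ in two entries of the third row, each by $1/2$, for which, with probability at least $3/4$, every solution $v$ of \eqref{eq:lasso} satisfies $\max_j|v(j)-\Delta_{3j}|\ge1/2$.
\end{proposition}
\begin{proof}
Let $\hat A$ be block diagonal. Its first block is the $2\times2$ matrix with all entries $1/2$, and its second block is the scalar $0$. These are followed by $M=\lfloor(n-3)/T\rfloor$ cyclic shifts of size $T$, and then by zeros. Set $\Delta_{31}=1/2$ and $\Delta_{32}=-1/2$. Both $\hat A$ and $\bar A$ have norm one.

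Call the first coordinate of each cyclic block a \emph{decoy}. Its values at times $0,\dots,T-1$ involve disjoint sets of Gaussian variables. So the decoy columns are $Z^j=Dg_j$, where $D=\diag(\sqrt{T+k})_{k=0}^{T-1}$ and the $g_j$ are i.i.d.\ $\mathcal N(0,I_T)$.

We have $\E\|Z^1-Z^2\|^2\le4T$. Hence $y=D^{-1}(Z^1-Z^2)$ satisfies $\|y\|\le9$ with probability at least $0.95$. The sum of the entries of $Z^1$ is Gaussian with variance at least $T^3/2$. Hence $\|Z^1\|\ge T/25$ with probability at least $0.95$.

Next we use a standard net argument for Gaussian polytopes (cf.\ \cite{gluskin}). Put $R=2000$, and let $T\ge R^2$. For a fixed unit vector $a$, the event
\[
2R\le a^\top g_j\le3R,\qquad\|g_j-aa^\top g_j\|\le2\sqrt T
\]
has probability at least an absolute constant $c_0>0$, and it implies $\|g_j\|\le5\sqrt T$. Take a $1/(5\sqrt T)$-net of the unit sphere with at most $(1+10\sqrt T)^T$ points. The event occurs for some decoy at every point of the net, except with probability $(1+10\sqrt T)^Te^{-c_0M}\le0.05$. In that case, every unit vector has inner product at least $R$ with some $g_j$ of norm at most $5\sqrt T$. The convex hull of these $g_j$ therefore contains the ball of radius $R$.

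On the three events, there is a vector $c$ with $Zc=Z^1-Z^2$ and $\sum_j|c(j)|\le9/R$, supported on decoys with $\|Z^j\|\le8T$. For both penalties, $\sum_j\pi_j|c(j)|<\pi_1$. Suppose that $v(1)>0>v(2)$. A small step from $v$ in the direction $c-\mathbf e_1+\mathbf e_2$ leaves $Zv$ unchanged and strictly reduces the penalty. So every solution has $v(1)\le0$ or $v(2)\ge0$.
\end{proof}

On the same example, Corollary~\ref{cor:dim}(b) applies with $A_\circ=\hat A$ and $K=1$.

{\bf Key Takeaway:} With many undamped modes, no choice of sample weights makes \eqref{eq:lasso} reliable until $T$ is of order $\sqrt{n/\log n}$, whereas Algorithm~\ref{alg} needs only $\mathcal O(\log^2n)$ steps.

\subsection{Scenario 3: The auxiliary model is learned from data}\label{sec:finite}
In \cite{xin22}, the auxiliary system is available only through $N_p$ rollouts. The next result allows an estimated model. For simplicity, we state it for $\|\hat A\|\le\alpha\le1$. Let $\bar\Sigma_k$ denote the covariance of $z_k$ under the true system.

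\begin{coro}\label{cor:finite}
Let Assumption~\ref{as:fault} hold. Let $\Theta'=[A'\ \ B']$ be independent of the true data, with $\|A'\|\le\alpha$ and $\|\Theta'-\hat\Theta\|\le\epsilon\le1$. Run Algorithm~\ref{alg} with $\Theta'$ in place of $\hat\Theta$, with $A_\circ=A'$ and $K=1$. Suppose that case (a) or (b) of Corollary~\ref{cor:dim} holds for these inputs. Then, with probability at least
\[
1-\delta-\frac\epsilon2\Big(N_r\sum_{k=0}^{T-1}\tr\bar\Sigma_k\Big)^{1/2},
\]
the matrix $\tilde\Theta-\Theta'$ has the same support as $\Delta$, and
\[
\|\tilde\Theta-\bar\Theta\|\le\epsilon+C(1+\|\bar\Theta\|^2)\sqrt{s\ell_0/m}.
\]
\end{coro}
\begin{proof}
Condition on $\Theta'$. Corollary~\ref{cor:dim} applies to data generated by the system $\Theta'+\Delta$, which is within $\epsilon$ of $\bar\Theta$. The Kullback--Leibler divergence from the law of the actual data to the law of such data is
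\[
\frac{N_r}2\sum_{k=0}^{T-1}\E\|(\hat\Theta-\Theta')z_k\|^2\le\frac{\epsilon^2N_r}2\sum_{k=0}^{T-1}\tr\bar\Sigma_k.
\]
Pinsker's inequality transfers the success event to the actual data, and the triangle inequality gives the error bound.
\end{proof}

Suppose that the auxiliary rollouts have standard Gaussian initial states, inputs and noise. For $N_p\ge Cd$ and a fixed confidence level, least squares on their first transitions gives $\epsilon=\mathcal O(\sqrt{d/N_p})$ \cite{dean,xin22}. Clipping the singular values of the estimate of $\hat A$ at $\alpha$ at most doubles this error. Also,
\[
\tr\bar\Sigma_k\le d\big(\sigma_x^2+(k+1)(1+\|\bar B\|^2)\big)(1+b)^{2k}.
\]
Fix all parameters other than $d$, and use one true rollout of the length required by Corollary~\ref{cor:dim}. If $\alpha<1$, then $T=\mathcal O(\log d)$, and $N_p=d^{\mathcal O(1)}$ suffices even for an explosive fault. If $\alpha=1$, then $N_p=\exp(\mathcal O(\log^2d))$ suffices in general, and $N_p=d^{\mathcal O(1)}$ suffices when $\|\bar A^k\|$ is bounded by a fixed polynomial in $k$.

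{\bf Key Takeaway:} For a strictly contractive plant, polynomially many samples collected before a fault of fixed size reduce the number needed afterwards to $\mathcal O(\log d)$.

\section{Conclusion and future work}
We showed that a model of a similar system makes it possible to locate and estimate a sparse fault in polynomial time from one short trajectory, even when the fault makes the plant explosive. The auxiliary model is used to reconstruct the noise and to separate the growing part of the state from the rest.

Our results have several limitations. They require a known isotropic noise covariance and a lower bound $\beta$ on the changed entries, and we do not claim that the dependence on $\beta$ or $s$ is optimal. For explosive faults, Corollary~\ref{cor:finite} asks for a model error that is exponentially small in $T$. Finally, we have not proved a computational lower bound. It remains open whether a polynomial-time algorithm can avoid the factors $\sqrt\kappa$ and $\mu^{1/N_r}$, as the search in Theorem~\ref{thm:search} does.

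\end{document}
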